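# Normalising Pseudo-Stochastic Rational Languages: the Price of a Decidable Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplicity automaton learned from a sample may give negative values to some words. Habrard, Denis and Esposito turn such an automaton into a distribution by pruning its negative branches. The $L_1$ error of pruning is optimal, but it is undecidable whether two automata yield the same distribution. We determine the cost of removing this drawback, among all rules that choose the next letter from a bounded look-ahead by rational arithmetic. The cost is exactly a factor 2. If negative values are replaced by their absolute values, the error at most doubles and equivalence becomes decidable, in polynomial time when no exact cancellation occurs. Every rule with a smaller factor has an undecidable equivalence problem, even without cancellations. With cancellations, the problem is Ackermann-complete for absolute values and Ackermann-hard for every rule. We also classify the continuous piecewise linear rules with a decidable equivalence: they are the foldings by products of the Weyl groups $A_1$, $B_2$ and $G_2$. Finally, with unbounded look-ahead, an exactly computable normalisation can always return a rational stochastic language if it may lose a factor $1+\eta$, but not if its error is optimal.

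## 1 Introduction

Probabilistic grammatical inference tries to recover a distribution on words, or *stochastic language*, from a finite sample. Multiplicity automata (MA) are attractive hypotheses for this task. They have minimal representations, they can be estimated by linear algebra, and two of them can be compared in polynomial time. However, their values may be negative, and it is undecidable whether an MA computes a stochastic language [7]. The algorithm DEES [8] and the later spectral methods output signed series, which must be normalised before they can serve as distributions.

Habrard, Denis and Esposito [9] studied a normalisation introduced in [8], which we call *pruning*. A word is generated letter by letter. At each step, the continuations of negative weight are discarded and the others are rescaled. If the series $r$ converges absolutely, the resulting language $p_r$ lies at $L_1$ distance $2N_r$ from $r$, where $N_r$ is the negative mass of $r$. No stochastic language is closer. But they also found two drawbacks: $p_r$ need not be rational [9, Prop. 2], and it is undecidable whether $p_r=p_{r'}$ [9, Prop. 3].

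Later work showed that absolute convergence is semi-decidable [1], and a procedure similar to pruning is used to simulate noisy quantum circuits [4]. Other corrections appear as heuristics, such as raising negative values to a small constant [18] or taking absolute values [6]. To our knowledge, equivalence has been studied for pruning only. It was thus unknown whether undecidability comes from pruning or from normalisation itself.

We answer this question for all *rules*, that is, normalisations which choose the next letter by looking a bounded number of letters ahead. The *ratio* of a rule is its worst error divided by the optimal error $2N_r$. We show that *reflection*, which takes absolute values at each step, has ratio 2 and a decidable equivalence problem. The test runs in polynomial time on series without exact cancellations. Our main result is the matching lower bound: every rule computed by rational arithmetic whose ratio is below 2 has an undecidable equivalence problem, even on these series. On general series, reflection is Ackermann-complete, and no rule does better, whatever its ratio. Reflection is moreover the only continuous piecewise linear rule that treats all letters alike and has a decidable equivalence. We also show that the factor 2 needs both hypotheses, bounded look-ahead and rational arithmetic, and we determine when the first drawback can be removed.

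Several tools are borrowed. Encoding Diophantine equations in rational series is classical [14]. Müller-Olm and Seidl [12] showed that polynomial invariants can be checked in the presence of disequality tests. Benedikt, Duff, Sharad and Worrell [2] proved that zeroness of polynomial automata is Ackermann-complete. We use their upper bound, and we adapt their idea of making a weight vanish at an illegal decrement. The delaying argument of Section 6 is standard in inductive inference [13].

Section 2 fixes the notation and defines rules. Reflection is studied in Section 3, and the lower bounds are proved in Section 4. Section 5 classifies piecewise linear rules, and Section 6 treats normalisations that are not arithmetic rules. The three longest proofs are in the Annex.

## 2 Definitions and notations

### 2.1 Rational series and pseudo-stochastic languages

We fix a finite alphabet $\Sigma$ containing at least two letters $a,b$, and we write $\Sigma_\varepsilon=\Sigma\cup\{\varepsilon\}$. A *series* is a map $r:\Sigma^*\to\mathbb R$. We denote by $\delta_w$ the indicator of the word $w$. The series $ur$ maps $uw$ to $r(w)$ and vanishes outside $u\Sigma^*$. The $L_1$ norm is written $\|\cdot\|$. We set $t_+=\max(t,0)$, and $\sigma(z)$ is the sum of the entries of a vector $z$.

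An MA $A$ consists of a row vector $\iota$, square matrices $(M_x)_{x\in\Sigma}$ and a column vector $\tau$. Input automata always have entries in $\mathbb Q$. The MA computes the *rational series* $r(x_1\cdots x_m)=\iota M_{x_1}\cdots M_{x_m}\tau$. Sums and pointwise products of rational series are computed by direct sums and tensor products of MA. The Hankel matrix $(r(uv))_{u,v}$ of a rational series has finite rank. If an $N$-state series vanishes on all words shorter than $N$, it is zero, and zeroness is decidable in polynomial time [3, 17].

Let $\rho(A)$ be the spectral radius of $M=\sum_xM_x$. When $\rho(A)<1$, the *prefix weights*
$$\bar r(u)=\lim_m r(u\Sigma^{\le m})=\iota M_u(I-M)^{-1}\tau$$
form a rational series, and $\bar r(u)=r(u)+\sum_x\bar r(ux)$. Following [9], $r$ is *pseudo-stochastic* if it has such an MA and $\bar r(\varepsilon)=1$. It is always given by such an MA. Its *negative mass* is $N_r=\sum_w(-r(w))_+$. If $r$ converges absolutely and $q$ is a stochastic language, then
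$$\|q-r\|=2\sum_w(q(w)-r(w))_+=2N_r+2\sum_w\big(q(w)-r(w)_+\big)_+ .\tag{1}$$
So $\|q-r\|\ge2N_r$, with equality iff $q\le r_+$.

We call $r$ *cancellation-free* if $\bar r(u)=0$ implies $r(uw)=0$ for every $w$. Every stochastic language has this property.

We use three known results. Here ACKERMANN is the class $\mathbf F_\omega$ of [15]. It is closed under complement, and its hard problems are not primitive recursive.

**(F1)** [11] From an index of a recursively enumerable set $E\subseteq\mathbb N$, one can compute an integer polynomial $P$ such that $i\in E$ iff $P(i,n)=0$ for some $n\in\mathbb N^d$. In particular, it is undecidable whether an integer polynomial has a root in natural numbers.

**(F2)** [2], see also [5]. Given $y_0\in\mathbb Q^d$, polynomial maps $(P_x)_{x\in\Sigma}$ from $\mathbb Q^d$ to itself and a polynomial $F$, deciding whether $F(P_{x_m}\circ\dots\circ P_{x_1}(y_0))=0$ for all words $x_1\cdots x_m$ is in ACKERMANN.

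**(F3)** [16] A *reset machine* has a finite control and counters in $\mathbb N$, initially zero. Each transition increments, decrements or resets one counter, and a decrement is blocked at zero. Deciding whether a given control state is reachable is ACKERMANN-hard.

For $n\in\mathbb N^d$ with $d\geq1$, let $u_n=a^{n_1}b\cdots a^{n_d}b$ and $|n|=n_1+\dots+n_d$. No $u_n$ is a prefix of another.

**Lemma 1.** *Let $(G_w)_{w\in S}$ be finitely many polynomials over $\mathbb Q$, indexed by words, whose sum $G$ is positive on $\mathbb N^d$. Let $Z=\sum_n2^{-|n|}G(n)$. The series defined by $r(u_nw)=2^{-|n|}G_w(n)/Z$ for $w\in S$, and zero elsewhere, is pseudo-stochastic and converges absolutely. An MA for it can be computed.*

*Proof.* The series $Zr$ is a linear combination of concatenation products of words and of the series $\sum_m m^j2^{-m}\delta_{a^mb}$. Using Jordan blocks, we obtain an MA whose matrix $M$ is triangular with diagonal entries in $\{0,1/2\}$. Hence $\rho\le1/2$, and $Z$ is a computable rational number. Absolute convergence is clear. ∎

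### 2.2 Normalisation rules

Let $r$ be pseudo-stochastic and let $h\ge1$. If $\bar r(u)\ne0$, the *view* of $r$ at $u$ with horizon $h$ is the vector indexed by $\Sigma^{\le h}$ with entries
$$V(v)=\frac{r(uv)}{\bar r(u)}\quad(|v|<h),\qquad V(v)=\frac{\bar r(uv)}{\bar r(u)}\quad(|v|=h).$$
These entries sum to 1. For $h=1$, the view is $z_r(u)/\bar r(u)$, where $z_r(u)=\big(r(u),(\bar r(ux))_{x\in\Sigma}\big)$. Let $\Delta$ be the set of probability vectors on $\Sigma_\varepsilon$.

**Definition 1.** A *rule* of horizon $h$ is any map $\phi$ from rational vectors on $\Sigma^{\le h}$ of sum 1 to $\Delta$ that makes no correction on nonnegative vectors: if $V\ge0$, then $\phi(V)_\varepsilon=V(\varepsilon)$ and $\phi(V)_x=\sum_vV(xv)$. The rule is *arithmetic* if it is computed by a loop-free program using rational constants, the four operations and sign tests.

The *walk* of $r$ starts at the empty word. At $u$, it draws an element of $\Sigma_\varepsilon$ from $\phi(V)$, where $V$ is the view at $u$. It moves to $ux$ on drawing $x$, and it outputs $u$ on drawing $\varepsilon$. It also outputs $u$ if $\bar r(u)=0$. Let $r^\phi(w)$ be the probability of the output $w$. If $r$ is stochastic, then $r^\phi=r$.

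**Definition 2.** Two series are *equivalent* for $\phi$ if their walks have the same law. The *ratio* of $\phi$ is the least $\kappa\in[0,\infty]$ such that $\|r^\phi-r\|\le2\kappa N_r$ for every absolutely convergent pseudo-stochastic $r$.

If both walks stop almost surely, equivalence means $r^\phi=r'^\phi$, as in [9]. This will be the case in all our lower bounds. We use laws because, without absolute convergence, a walk may run forever. For instance, take $\iota=(1,0)$, $\tau=(0,\frac14)^T$, $M_a=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$, $M_b=\left(\begin{smallmatrix}0&1\\-1/4&0\end{smallmatrix}\right)$, and zero matrices for the other letters. Then $\rho=1/2$, and every rule of horizon 1 produces $aaa\cdots$.

**Example.** Pruning is the rule $c\mapsto c_+/\|c_+\|$ of horizon 1. It is computed by Algorithm 2 of [9] and has ratio 1. *Reflection* is the rule $c\mapsto|c|/\|c\|$, with entrywise absolute values. It is computed by the same algorithm with $\max(\mu,0)$ replaced by $|\mu|$. Both rules are arithmetic. On vectors $(t,1-t)$, pruning merges all $t\le0$, while reflection merges $t$ with $t/(2t-1)$. The first condition is an inequality and the second is an equation. This difference explains the results that follow.

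## 3 Reflected languages

Reflection loses at most a factor 2.

**Proposition 1.** *Let $r$ be an absolutely convergent pseudo-stochastic series, and let $q$ be its image under reflection. Then $q$ is a stochastic language and $\|q-r\|\le4N_r$. Moreover, $\|q-p\|\le2\|r-p\|$ for every stochastic language $p$.*

*Proof.* Let $P(u)$ be the probability of visiting $u$. If $P(u)>0$, then $P(ux)=P(u)|\bar r(ux)|/\|z_r(u)\|$. Since $\|z_r(u)\|\ge|\bar r(u)|$, induction gives $P(u)\le|\bar r(u)|$, and likewise $q(u)\le|r(u)|$. The walk thus reaches length $m$ with probability at most $\sum_{|w|\ge m}|r(w)|$, which tends to 0. Hence $q$ is stochastic, and (1) gives $\|q-r\|\le4N_r$. Finally,
$$\|q-p\|\le2\sum(|r|-p)_+\le2\sum(r-p)_++2N_r\le2\|r-p\|.\qquad∎$$

So the convergence guarantee of DEES also holds with reflection. We now give a sufficient condition for decidability, which will be used again later.

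**Lemma 2.** *Let $\phi$ have horizon 1. Suppose that there are polynomials $(L_x)_{x\in\Sigma}$ and $F$ over $\mathbb Q$ with the following properties, for all rational vectors $z,z'$ with nonzero sums, where $c=z/\sigma(z)$ and $c'=z'/\sigma(z')$:*

*(a) $\phi(c)_x=0$ iff $L_x(z)=0$, and both hold when $z_x=0$;*

*(b) $\phi(c)=\phi(c')$ iff $F(z,z')=0$.*

*Then equivalence for $\phi$ is in ACKERMANN.*

*Proof.* By (a), a walk never visits a word of prefix weight zero. Set $y(\varepsilon)=1$ and $y(ux)=y(u)L_x(z_r(u))$. The walk of $r$ visits $u$ with positive probability iff $y(u)\neq0$. By (b) and induction on the length, $r$ and $r'$ are equivalent iff
$$y(u)\,F\big(z_r(u),z_{r'}(u)\big)=0\quad\text{for all }u.\tag{2}$$
The tuple $(\iota M_u,\iota'M'_u,y(u))$ is updated by polynomial maps, and the left side of (2) is a polynomial in this tuple. We conclude by (F2). ∎

**Theorem 1.** *Equivalence for reflection is decidable and belongs to ACKERMANN. It is decidable in polynomial time under the promise that the first of the two series is cancellation-free.*

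*Proof.* Let $F_{ij}(z,z')=z_i^2z_j'^2-z_j^2z_i'^2$. These polynomials all vanish iff $|z|$ and $|z'|$ are proportional. So Lemma 2 applies with $L_x(z)=z_x$ and $F=\sum_{i,j}F_{ij}^2$.

If $r$ is cancellation-free, then $y(u)=0$ implies $z_r(u)=0$. Condition (2) then says that each series $u\mapsto F_{ij}(z_r(u),z_{r'}(u))$ is zero. If the two MA have $N$ and $N'$ states, this series has an MA with $2N^2N'^2$ states. ∎

In particular, one can test in polynomial time whether the reflection of an arbitrary pseudo-stochastic series is the language of a given probabilistic automaton.

## 4 Lower bounds for all rules

We first isolate the source of undecidability. A *family* $(\alpha_t)$ is given by finitely many rational functions $\alpha_t(w)\in\mathbb Q(t)$, indexed by words, whose sum is 1. If $t\in\mathbb Q$ is not a pole, then $\alpha_t$ is a pseudo-stochastic series with finite support. Given a rule of horizon $h$, we call two series $\alpha,\beta$ *twins* if $a^h\alpha$ and $a^h\beta$ are equivalent. The next lemma says that, for a decidable rule, two families that are twins on an interval are twins wherever they are defined.

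**Lemma 3.** *Let $\phi$ be any rule, and let $(\alpha_t)$, $(\beta_t)$ be two families. Let $I$ be a nonempty open interval and $t_0$ a rational number, with no pole in $I\cup\{t_0\}$. Suppose that $\alpha_t$ and $\beta_t$ are twins for every rational $t\in I$, but not for $t=t_0$. Then equivalence for $\phi$ is undecidable, even for absolutely convergent series whose walks stop almost surely. If all these $\alpha_t$ and $\beta_t$ are cancellation-free, the series can also be taken cancellation-free.*

*Proof.* See Annex A.1. ∎

To apply the lemma, we compute the correction made by a rule for a small negative value $t$, and we continue the resulting formula to positive $t$. If the ratio is below 2, the continued series has too little negative mass to be corrected back.

**Theorem 2.** *Let $\phi$ be an arithmetic rule, of any horizon, with ratio $\kappa<2$. Then equivalence for $\phi$ is undecidable, even for absolutely convergent cancellation-free series.*

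*Proof.* Let $h$ be the horizon. Put $w_0=a^ha$, $w_1=a^hb$ and
$$\alpha_t=(1-t)\,\delta_{w_0}+t\,\delta_{w_1}.$$
The walk of $\alpha_t$ applies $\phi$ to finitely many views, whose entries lie in $\mathbb Q(t)$. A rational function has a constant sign just to the left of 0. So, on some interval $I=(-\eta,0)$, every test made by the program has a constant outcome. Hence there is a family $(\beta_t)$ such that $\beta_t=\alpha_t^\phi$ for all rational $t\in I$. These $\beta_t$ are stochastic, so $I$ contains no pole.

For such $t$, the first $h$ views of $a^h\alpha_t$ are point masses on $a^h$. Therefore
$$(a^h\alpha_t)^\phi=a^h\alpha_t^\phi=a^h\beta_t=(a^h\beta_t)^\phi,$$
and $\alpha_t,\beta_t$ are twins.

On $I$ we have $N_{\alpha_t}=|t|$, so $\|\beta_t-\alpha_t\|\le2\kappa|t|$. Thus 0 is not a pole and $\beta_0=\delta_{w_0}$. For $w\ne w_0$, write $\beta_t(w)=-\lambda_wt+O(t^2)$. We have $\lambda_w\ge0$ because $\beta_t\ge0$ on $I$. Let $\lambda=\sum_{w\neq w_0}\lambda_w$. Then $\beta_t(w_0)=1+\lambda t+O(t^2)$, and on both sides of 0,
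$$\|\beta_t-\alpha_t\|=2(1+\lambda)|t|+O(t^2).\tag{3}$$
Letting $t$ tend to 0 in $I$ gives $1+\lambda\le\kappa<2$. Hence $\lambda<1$, and so $\kappa\lambda\le2\lambda<1+\lambda$.

For $t>0$, we have $N_{\beta_t}=\lambda t+O(t^2)$. By (3), every small enough rational $t_0>0$ satisfies
$$\|\beta_{t_0}-\alpha_{t_0}\|>2\kappa N_{\beta_{t_0}}.$$
The series $a^h\alpha_{t_0}$ is stochastic, so it is its own image. The image of $a^h\beta_{t_0}$ lies within $2\kappa N_{\beta_{t_0}}$ of $a^h\beta_{t_0}$. The two images therefore differ, and $\alpha_{t_0},\beta_{t_0}$ are not twins.

It remains to exclude cancellations. All $\alpha_t$ are cancellation-free, and so are the $\beta_t$ with $t\in I$. If a function $t\mapsto\bar\beta_t(u)$ is identically zero, then every $\beta_t(uw)$ vanishes on $I$ by nonnegativity, and hence identically. The other prefix weights have finitely many zeros in total, and we choose $t_0$ outside them. Lemma 3 now applies. ∎

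Theorems 1 and 2 give a sharp threshold. On cancellation-free series, equivalence can be tested in polynomial time at ratio 2, and it is undecidable at every smaller ratio.

Lemma 3 also applies to rules of large ratio. Consider the rule of horizon 1 that replaces negative entries by a rational constant $\gamma>0$ and then rescales. For $t<0$, it merges $(t,1-t)$ with $(\gamma,1-t)/(1+\gamma-t)$. For $t_0\in(0,1)\setminus\{\gamma\}$, these are two distinct probability vectors. Its equivalence problem is thus undecidable.

One might still hope that some rule has a feasible test on all inputs, or that it always returns rational languages. Neither is possible.

**Theorem 3.** *Let $\phi$ be any rule, arithmetic or not. Equivalence for $\phi$ is ACKERMANN-hard, even for absolutely convergent series whose walks stop almost surely. Moreover, $r^\phi$ is not rational for some such series $r$.*

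*Proof.* Annex A.2 builds series whose walks simulate a reset machine and meet only nonnegative views. All rules of the same horizon act alike on them. ∎

In particular, equivalence for reflection is ACKERMANN-complete.

## 5 Piecewise linear rules

We now ask which other rules are decidable. Let $H=\{c\in\mathbb R^{\Sigma_\varepsilon}:\sigma(c)=1\}$, and let $C$ be the cone of nonnegative vectors.

**Definition 3.** A rule of horizon 1 is *piecewise linear* if $\phi(c)=\psi(c)/\sigma(\psi(c))$ for a continuous map $\psi:H\to C\setminus\{0\}$ of the following kind. The space $H$ is covered by finitely many closed polyhedra with nonempty interior, the *pieces*, and on each piece $\psi$ is given by a rational matrix.

Pruning, reflection and the Euclidean projection onto $\Delta$ are piecewise linear.

Partition $\Sigma_\varepsilon$ into blocks of size one or two. For each block $\{i,j\}$, choose positive rationals $\mu_{ij},\mu_{ji}$ whose product is 2 or 3. Set $\mu_{ij}=0$ when $i$ and $j$ lie in different blocks. Define linear maps $s_i$ by
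$$(s_iz)_i=-z_i,\qquad(s_iz)_j=z_j+\mu_{ij}z_i\quad(j\ne i).\tag{4}$$
After rescaling the coordinates, these are the standard generators of a product $W$ of Weyl groups of types $A_1$, $B_2$ and $G_2$, with $C$ as a closed chamber. Each factor contains minus the identity of its block. Each orbit $Wz$ meets $C$ in exactly one point $\psi(z)$ [10, §1.12]. We call the resulting piecewise linear rule a *folding*. Reflection is the folding whose blocks are all singletons.

**Theorem 4.** *A piecewise linear rule has a decidable equivalence problem iff it is a folding.*

*Proof.* We show that a folding satisfies the hypotheses of Lemma 2. Since $-\mathrm{id}\in W$, we have $\psi(\lambda z)=|\lambda|\psi(z)$. Put
$$L_x(z)=\prod_{g\in W}(gz)_x,\qquad F(z,z')=\prod_{g\in W}\sum_{i,j}\big((gz)_iz'_j-(gz)_jz'_i\big)^2 .$$
If $\psi(z)_x=0$ or $z_x=0$, then $L_x(z)=0$. Conversely, suppose that $(gz)_x=0$. Then $gz$ has at most one nonzero entry in the block of $x$. Changing the sign of this block if necessary makes it nonnegative, so $\psi(z)_x=0$. This proves (a). Next, $\psi(z)$ and $\psi(z')$ are proportional iff $z'$ is proportional to some $gz$. This proves (b).

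The converse is proved in Annex A.3. ∎

**Corollary 1.** *Reflection is the only piecewise linear rule that commutes with the permutations of $\Sigma$ and has a decidable equivalence problem.*

*Proof.* Just beyond the facet $c_i=0$ of $\Delta$, a folding maps $c$ to a multiple of $s_ic$. So the rule determines the numbers $\mu_{ij}$, which must then be invariant under permutations of letters. A block $\{\varepsilon,x\}$ would force $\varepsilon$ to be paired with every letter. A block $\{x,y\}\subseteq\Sigma$ would force $\mu_{xy}^2\in\{2,3\}$, which is impossible in $\mathbb Q$. ∎

## 6 Other normalisations

Both hypotheses of Theorem 2 are needed. We begin with rational arithmetic.

**Example.** Let $\eta\in(0,1)$ be transcendental, and let $\phi(c)$ be proportional to $c_++\eta(-c)_+$. The equality $\phi(c)=\phi(c')$ means that some $2\times2$ minors vanish. For rational $c,c'$, these minors are polynomials in $\eta$ over $\mathbb Q$, so they also vanish at $-1$. This gives $c=c'$. Hence Lemma 2 applies with $L_x=z_x$ and $F=\sum_{i,j}(z_iz_j'-z_jz_i')^2$. If $r$ converges absolutely, the walk stops almost surely, as in Proposition 1. It outputs $w$ without using a negative entry with probability at most $r(w)_+$. It uses a negative entry with probability at most $\eta N_r$, since the first negative entries correspond to disjoint sets of words. By (1), the ratio is at most $1+\eta$. The probabilities, however, are no longer rational numbers.

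We now drop the bounded horizon. An *exact normalisation* maps each pseudo-stochastic MA $A$ to the law $\pi_A$ of a walk, which stops almost surely when the series converges absolutely. The probabilities of visiting $u$ and of outputting $u$ must be rational numbers computable from $A$ and $u$. This is what Algorithm 2 of [9] provides for pruning. The ratio is defined as before.

**Theorem 5.** *(i) Every exact normalisation of ratio 1 maps some absolutely convergent series to a stochastic language that is not rational.*

*(ii) For every rational $\eta>0$, there is an exact normalisation of ratio at most $1+\eta$, computable in polynomial time, whose values are all rational stochastic languages and whose equivalence problem is decidable.*

*Proof.* (i) Given an integer polynomial $P(i,n)$, Lemma 1 provides an MA $A$ for the series
$$r(a^ib\,u_n\,a)=\frac{2\cdot2^{-i-|n|}}{Z},\qquad r(a^ib\,u_n\,b)=\frac{(P(i,n)^2-1)\,2^{-i-|n|}}{Z}.$$
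It takes a negative value on $S_i=a^ib\Sigma^*$ iff $P(i,\cdot)$ has a root. Call $i$ *good* if $\pi_A(S_i)=r(S_i)$ and $\pi_A(a^ibv)=r(a^ibv)$ for all $|v|\le i$. This property is decidable from $P$ and $i$. By (F1) and Kleene's recursion theorem, we can choose $P$ so that $P(i,\cdot)$ has a root iff $i$ is good.

By (1), $\pi_A\le r_+$. Hence $\sum_i\pi_A(S_i)=1=\sum_ir(S_i)$. If $i$ is not good, then $r\geq0$ on $S_i$. On this set we then have $\pi_A\le r$ and $\pi_A\neq r$, so $\pi_A(S_i)<r(S_i)$. Since equality holds for good indices, every $i$ is good.

Thus $r$ takes a negative value on each $S_i$. The series $v\mapsto(\pi_A-r)(a^ibv)$ is therefore nonzero, although it vanishes on $\Sigma^{\le i}$. If $\pi_A-r$ had an MA with $N$ states, even with real parameters, this would be impossible for $i=N$.

(ii) First compute, in polynomial time, the minimal MA of $r$ whose basis consists of the length-lexicographically first independent rows of the Hankel matrix. The rest of the construction then depends on $r$ only. Consider a program that searches for an integer $m$ such that
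$$\nu_m:=\sum_{|w|\le m}(-r(w))_+>0\quad\text{and}\quad\Pr[\text{the pruning walk reaches length }m]\le\eta\,\nu_m .$$
If $N_r=0$, it never halts. If $N_r=\infty$, it halts because $\nu_m$ tends to infinity. Otherwise $r$ converges absolutely, the pruning walk stops almost surely, and the program halts too. Let $T\ge m$ be its running time, with $T=\infty$ if it never halts.

Let $\pi_A$ be the pruning walk, forced to stop at length $T$. Its probabilities at $u$ are computable in polynomial time, since it suffices to simulate the search for $|u|+1$ steps. If $r$ is stochastic, then $\pi_A=r$. Otherwise $\pi_A$ has finite support. In both cases it is rational. For absolutely convergent $r$, we have $\|\pi_A-p_r\|\le2\eta N_r$, which gives the ratio.

To compare $\pi_A$ and $\pi_{A'}$, first test whether $r=r'$. If not, compare them word by word until they differ or their total mass 1 is exhausted. This process ends. Otherwise $\pi_A=\pi_{A'}$ would have infinite support, and we would get $r=\pi_A=\pi_{A'}=r'$. ∎

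Part (ii) is of theoretical interest only, since it differs from pruning only on very long words. It does not contradict the non-enumerability result of [7], because it provides a program for $\pi_A$ and not an MA.

## 7 Conclusion

The undecidability found in [9] is shared by every arithmetic rule whose ratio is below 2, and it disappears at ratio 2. Replacing a maximum by an absolute value in the pruning algorithm keeps the convergence of DEES and restores a polynomial equivalence test for cancellation-free series. On general series the test is Ackermannian, and every rule is at least as hard. Non-rational outputs are unavoidable for all rules, and for all exact normalisations with optimal error. We leave open the classification of decidable rules that are not piecewise linear, and the question whether reflected languages can be learned efficiently from queries.

## Annex

### A.1 Proof of Lemma 3

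Choose a rational $t_1\in I$ and an integer $K\geq1$ such that $t_1+(t_0-t_1)/(1+Km)\in I$ for all $m\ge1$. Given an integer polynomial $P$ in $d$ variables, put
$$E(n)=1+KP(n)^2,\qquad t(n)=t_1+\frac{t_0-t_1}{E(n)}.$$
Then $t(n)=t_0$ if $P(n)=0$, and $t(n)\in I$ otherwise.

Let $D\in\mathbb Q[t]$ be the least common denominator of the two families. It has no zero in $I\cup\{t_0\}$. Let $e$ bound the degrees of the polynomials $D^2$, $D^2\alpha_t(w)$ and $D^2\beta_t(w)$, and set $G(n)=E(n)^eD(t(n))^2$. Then $G$ is positive on $\mathbb N^d$. Moreover, $G(n)$, $G(n)\alpha_{t(n)}(w)$ and $G(n)\beta_{t(n)}(w)$ are polynomials in $n$. Let $\omega_n=2^{-|n|}G(n)/Z$, where $Z$ makes these numbers sum to 1. By Lemma 1, we can compute MA for the absolutely convergent pseudo-stochastic series
$$r=\sum_n\omega_n\;u_na^h\alpha_{t(n)},\qquad r'=\sum_n\omega_n\;u_na^h\beta_{t(n)} .$$

Let $u$ be a proper prefix of some $u_n$, and let $|v|\le h$. Since $u$ contains fewer than $d$ letters $b$, no word $u_ma^h$ is a prefix of $uv$. Hence $r(uv)=r'(uv)=0$. Both $\bar r(uv)$ and $\bar r'(uv)$ equal the sum of the $\omega_m$ such that $uv$ is a prefix of $u_ma^h$. The views at $u$ are therefore nonnegative.

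It follows that both walks reach $u_n$ with probability $\omega_n>0$. From there, they behave as the walks of $a^h\alpha_{t(n)}$ and $a^h\beta_{t(n)}$, which stop after boundedly many steps. So $r$ and $r'$ are equivalent iff $\alpha_{t(n)}$ and $\beta_{t(n)}$ are twins for all $n$, that is, iff $P$ has no root. This is undecidable by (F1).

Finally, every prefix of a word $u_na^h$ has a positive prefix weight. So a cancellation in $r$ or $r'$ can only come from one in some $\alpha_{t(n)}$ or $\beta_{t(n)}$. ∎

### A.2 Proof of Theorem 3

Let $h$ be the horizon. Consider a reset machine with $d$ counters and a target state different from its initial state.

*The series.* Give the transitions $e$ distinct codes $\langle e\rangle\in\{a,b\}^\ell$, with $\ell\ge1$, and call $\langle e\rangle a^h$ the *block* of $e$. A *path* $\gamma$ is a sequence of transitions that starts in the initial state and respects the control, but may ignore blocking. Let $k_i(\gamma)\in\mathbb Z$ be the resulting value of counter $i$, and let $B(\gamma)$ be the concatenation of the blocks of $\gamma$.

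A word is *well formed* if it is a prefix of some $B(\gamma)$. It can then be written uniquely as $u=B(\gamma)p$ with $|p|<\ell+h$. For such a word, set
$$f(u)=\begin{cases}1-2^{-k_i(\gamma)}&\text{if }p=\langle e\rangle a^j,\ 0\le j<h,\text{ and }e\text{ decrements counter }i,\\ 1&\text{otherwise.}\end{cases}$$
Set $f(u)=0$ if $u$ is not well formed. With $\theta=1/(4|\Sigma|)$, define
$$r(u)=\theta^{|u|}\Big(f(u)-\theta\sum_xf(ux)\Big).\tag{5}$$

The series $\theta^{|u|}f(u)$ has an MA of polynomial size. Take the deterministic automaton that stores the control state and $p$, and attach to it the vector $(1,2^{-k_1},\dots,2^{-k_d})$. At the end of a block, one coordinate is halved, doubled or replaced by the constant coordinate. Multiply all transition weights by $\theta$. Each $M_x$ then has absolute row sums at most $2\theta$, so $\rho\le1/2$ and the series converges absolutely. If $s$ is the final vector of this MA, the final vector $(I-M)s$ gives $r$. Hence $r$ is pseudo-stochastic, it converges absolutely, and $\bar r(u)=\theta^{|u|}f(u)$.

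*The walk.* Call a word *alive* if $f$ vanishes on none of its prefixes. A well-formed word is alive iff it ends before the code of a blocked decrement has been completed. In that case $1/2\le f(u)\le1$.

Let $u$ be alive and let $|v|\le h$. We claim that $f(uv)=0$ if $uv$ is not alive. This is clear if $uv$ is not well formed. Otherwise, the code of the first blocked decrement ends inside $v$ and is followed by at most $h-1$ letters. Thus $f(uv)=1-2^0=0$, as claimed.

Now let $|v|<h$. By (5) and the claim, $r(uv)=0$ if $uv$ is not alive, and $r(uv)\ge\theta^{|uv|}/4$ if it is. So the view at every alive word is nonnegative. Whatever the rule, the walk visits each alive word $u$ with probability $\theta^{|u|}f(u)$, outputs it with probability $r(u)>0$, and visits no other word. It reaches length $m$ with probability at most $4^{-m}$, so it stops almost surely.

*Hardness.* Define $f'$ like $f$, except that $f'(B(\gamma))=1/2$ when $\gamma$ ends in the target state. The same analysis applies to the corresponding series $r'$, with the same alive words. The two walks differ iff $B(\gamma)$ is alive for some path $\gamma$ ending in the target, that is, iff the target is reachable. We conclude by (F3).

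*Non-rationality.* Build $r$ from the machine with one state, one counter, an increment and a decrement. Let $u_+$ and $u_-$ be their blocks. Then $r^\phi(u_+^mu_-^n)\ne0$ iff $n\le m$. The Hankel matrix of $r^\phi$ thus contains an infinite triangular submatrix with a nonzero diagonal, and its rank is infinite. ∎

### A.3 End of the proof of Theorem 4

Let $\phi$ be piecewise linear, with a decidable equivalence problem. It is defined and continuous on all of $H$, and it is the identity on $\Delta$. On $\Omega=\{z:\sigma(z)\ne0\}$, put $\Phi(z)=\phi(z/\sigma(z))$. For $c\in H$, let $[c]=\sum_{i\in\Sigma_\varepsilon}c_i\delta_i$. For rational $c$, we have $[c]^\phi=[\phi(c)]$. So $[c]$ and $[c']$ are twins iff $\phi(c)=\phi(c')$. We write $C^\circ$ for the interior of $C$.

*Step 1: the matrix of each piece is a symmetry of $\Phi$.* Let $R$ be the matrix of a piece. We claim that
$$\Phi(Rz)=\Phi(z)\quad\text{whenever }z,Rz\in\Omega.\tag{6}$$
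Let $c\in H$ be rational with $\sigma(Rc)\ne0$. Take an affine line $c(t)$ in $H$ such that $c(0)=c$ and $c(1)$ is a rational interior point of the piece. Put $c'(t)=Rc(t)/\sigma(Rc(t))$. Near $t=1$, we have $c'(t)=\phi(c(t))\in\Delta$, so $[c(t)]$ and $[c'(t)]$ are twins. By Lemma 3, they are twins at $t=0$. This proves (6) for $c$. The general case follows by continuity and scaling.

The matrix $R$ is invertible. Indeed, suppose that $Ry=0$ with $y\neq0$, and pick $z\in C^\circ$ with $\sigma(Rz)\ne0$. For small $t\neq0$, (6) gives $\Phi(z+ty)=\Phi(z)$. Both vectors lie in $C$, so they are proportional. Then $z$ is a multiple of $y$ and $Rz=0$, a contradiction.

*Step 2: there are finitely many symmetries up to scalars.* Let $\Gamma$ be the set of invertible matrices that satisfy (6). By continuity of $\Phi$, it is a group. It contains the nonzero scalars and the matrices of the pieces. It has the following property:

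(∗) *If $g\in\Gamma$ maps a point of $C^\circ$ into $C^\circ$, then $g$ is a scalar.*

Indeed, (6) then shows that all vectors near this point are eigenvectors of $g$.

Let $g\in\Gamma$. The open set $g^{-1}C^\circ$ contains some $z\in\Omega$ such that $z/\sigma(z)$ is interior to a piece. The matrix $R$ of this piece is invertible and maps the piece into $C$. So $Rz$ or $-Rz$ lies in $C^\circ$. By (∗), $Rg^{-1}$ is a scalar. Hence $\Gamma$ is finite modulo scalars.

*Step 3: each facet gives a reflection.* Fix $i\in\Sigma_\varepsilon$. The pieces that meet $\{c_i<0\}$ are closed and cover the facet $\Delta\cap\{c_i=0\}$. One of them thus contains a relatively open part of this facet. There, its matrix maps each $c$ to a positive multiple of $c$. So this matrix acts as a positive rational scalar on the hyperplane $\{z_i=0\}$. Dividing by this scalar gives a rational matrix $s_i\in\Gamma$ with
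$$(s_iz)_i=-\lambda z_i,\qquad(s_iz)_j=z_j+\mu_{ij}z_i\quad(j\ne i).$$
We have $\lambda>0$, because $s_i$ is invertible and maps a point with $c_i<0$ into $C$. By Step 2, some power of $s_i$ is a scalar. This scalar is 1, since $s_i$ fixes a hyperplane. Therefore $\lambda=1$, and $s_i$ has the form (4).

*Step 4: a letter of weight zero is never chosen.* Let $x\in\Sigma$, and let $c\in H$ be rational with $c_x=0$. We claim that $\phi(c)_x=0$. Write $[\cdot]_x$ for $[\cdot]$ with $\delta_x$ replaced by $\delta_{xa}$. Take a piece containing $c$, and define $c(t)$ and $c'(t)$ as in Step 1, with $c(1)_x\neq0$. Near $t=1$, both $[c(t)]_x$ and $[c'(t)]_x$ have the image $[\phi(c(t))]_x$. By Lemma 3, they also have the same image at $t=0$. But the walk of $[c]_x$ outputs the word $x$ with probability $\phi(c)_x$, while the walk of $[c'(0)]_x=[\phi(c)]_x$ never outputs it. This proves the claim.

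*Step 5: the group.* The group $W\subseteq\Gamma$ generated by the $s_i$ consists of matrices of determinant $\pm1$. By Step 2 it is finite, so it is a reflection group for some inner product. By (∗), no mirror of $W$ meets $C^\circ$. The boundary of $C$ lies in mirrors. Hence $C^\circ$ is a chamber, and the $s_i$ are its simple reflections.

Let $m_{ij}$ be the order of $s_is_j$. We use two standard facts on finite reflection groups [10, Chapters 1 and 2]:

- The numbers $\mu_{ij}$ and $\mu_{ji}$ are nonnegative, they vanish together, and $\mu_{ij}\mu_{ji}=4\cos^2(\pi/m_{ij})$.
- In the Coxeter graph, whose edges are the pairs with $m_{ij}\geq3$, every component with at least three vertices has an edge with $m_{ij}=3$.

The product $\mu_{ij}\mu_{ji}$ is a rational algebraic integer in $[0,4)$. So it equals 0, 1, 2 or 3, and the value 1 corresponds to $m_{ij}=3$.

Suppose that $\mu_{ij}\mu_{ji}=1$. One of the two indices is a letter, say $j$. If $z_i=0$, then (4) gives $(s_is_jz)_j=(\mu_{ij}\mu_{ji}-1)z_j=0$. So $s_is_j$ maps the hyperplane $\{z_i=0\}$ onto $\{z_j=0\}$. We can thus choose a rational $z$ with $z_i=0$, with all other entries positive, and with $z'=s_is_jz\in\Omega$. Then $z'_j=0$, whereas $\Phi(z')_j=\Phi(z)_j>0$. This contradicts Step 4.

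All components of the Coxeter graph are therefore singletons or pairs with $\mu_{ij}\mu_{ji}\in\{2,3\}$. Finally, let $c\in H$ and choose $g\in W$ with $gc\in C$. Then $\phi(c)=\Phi(gc)=gc/\sigma(gc)$. Hence $\phi$ is the folding defined by $W$. ∎
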